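# The nearest shrunken distributions classifier: simultaneous minimax optimality for high-dimensional heavy-tailed data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust versions of the nearest shrunken centroids classifier replace the squared distance by another loss, and the best loss depends on the unknown noise. We show that this choice is unnecessary when the features are independent within classes. We construct one tuning-free classifier, computable in polynomial time for two classes, whose excess risk over a family of rules is within logarithmic factors of the minimax excess risk for fitting that family. This holds simultaneously for *every* family closed under nondecreasing transformations of the features, and no moments are required. In particular, the classifier competes with all centroid rules on $q$ of the $p$ features, with arbitrary convex losses, at the rate $\sqrt{q\log(np)\log n/n}$. In the location model it attains the Bayes risk under the Gaussian condition $q\log p/n\to0$ for any fixed noise law with finite Fisher information. For arbitrary unimodal noise, the optimal exponent of $q$ in the sample size is $3/2$, and the same classifier attains it.

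**MSC2020 subject classifications:** Primary 62H30; secondary 62C20, 62G35.

**Keywords and phrases:** Heavy-tailed data, high-dimensional classification, least favorable distributions, minimax adaptation, nearest shrunken centroids.

## 1. Introduction

The nearest shrunken centroids classifier (NSC, [19]) pulls the class means towards each other and labels a new observation by the closest of them. It treats the features one at a time, which makes it fast and lets it select variables. Its squared distance is poorly suited to heavy tails, and has been replaced by the absolute loss [10], the quantile loss [11] and the Huber loss [17].

The last proposal is the robust NSC (RNSC) of Ren and Mai [17]. With $q$ important features and bounded fourth moments, their theory compares RNSC with its own population version when $q^{5/2}\log p/n\to0$. It reaches the Bayes rule, under $q\log p/n\to0$, for independent Gaussian noise. They attribute the gap to heavy tails in the new observation, and they leave robust tuning and the study of other robust versions of NSC as open directions. Behind these is one question: can a single method do as well as the best robust classifier, without knowing the noise or which kind of classifier is appropriate?

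We answer this question for independent features. Our nearest shrunken distributions classifier (NSD) places a multiscale confidence set around each marginal distribution and minimizes the worst risk over these sets. We prove three things about it.

- For two classes, this minimax problem has an exact additive solution that can be computed in polynomial time (Theorem 1).
- For every family of rules closed under nondecreasing transformations of the features, NSD matches the minimax guarantee of procedures designed to fit that family, up to logarithmic factors (Theorem 2). This is the main result. NSD is not told the family, which may be nonadditive and of infinite VC dimension.
- NSD competes with all robust centroid rules at nearly the Gaussian rate, and it attains the Bayes risk without moment conditions (Theorems 3 and 4). Matching lower bounds show that rough noise densities raise the exponent of $q$, whereas heavy tails do not (Theorem 5).

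NSD builds on the robust tests of Huber [13] and Huber and Strassen [14], surveyed in [6]. The existence of least favorable pairs for submodular capacities, and their use in product experiments, come from that theory. Optimization over nonparametric confidence sets goes back at least to [3]. Classifiers based on sets of distributions appear in [20, 16], and [16] also obtains risk certificates. Our contribution is to show that one choice of sets gives near-minimax performance against all these families at once.

The closest work in learning theory concerns product distributions. Guo et al. [9, 8] obtain nearly linear sample sizes for finite supports and for strongly monotone problems. The proof of Theorem 3 borrows their combination of stochastic domination and tensorization. Holzman, Moran and Shlimovich [12] characterize the families of events that can be estimated uniformly, and ask what governs the rate for a given family. Turning uniform estimation into learning ordinarily requires optimizing over a specified family. NSD performs no such optimization, and Theorem 2 compares it with the minimax rate of each family even when that rate is unknown.

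Nonparametric naive Bayes rules have been studied under smoothness and lower bounds on the densities [22, 23]. Adaptation to unknown noise is classical in estimation [1], where [7] identifies the best convex loss and [2] shows that staircase densities obstruct finite-sample adaptation. One of our lower bounds uses such staircases.

Section 2 defines NSD and Section 3 states its properties. Section 4 applies them to existing robust classifiers, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Centroid rules

Let $Y\in\{1,\dots,K\}$ have probabilities $\pi_k>0$. Given $Y=k$, let $\mathbf X\in\mathbb R^p$ have law $P_k$, with marginals $P_{jk}$. A rule $\delta$ has risk
$$R(\delta)=\sum_k\pi_kP_k(\delta\ne k),$$
and $R^*$ denotes the Bayes risk. We write $R_Q$ for the risk under other class laws $Q=(Q_1,\dots,Q_K)$.

We observe $n$ independent vectors from each class. With unequal class sizes, $n$ may be taken to be the smallest. We treat $\pi$ as known, since substituting an estimate $\hat\pi$ changes any risk by at most $\|\hat\pi-\pi\|_1$.

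A *centroid rule* on a set $\mathcal J$ of features has the form
$$\delta(\mathbf x)=\arg\min_k\Big\{\sum_{j\in\mathcal J}f_j(x_j-m_{jk})+b_k\Big\},\tag{1}$$
with ties resolved in favor of the smallest $k$. NSC, RNSC and the median and quantile classifiers all have this form with convex $f_j$.

### 2.2. The nearest shrunken distributions method

Put
$$L=\log(Knp),\qquad \tau=\sqrt{24L/n}.$$
We assume $\tau\le1/4$ throughout. Let $S$ be the largest integer with $2^{-S}\ge4\tau^2$.

Fix a feature $j$ and a class $k$. Let $X_{(1)}<\dots<X_{(n)}$ be the corresponding observations, with $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. For $0\le s\le S$, the points
$$X_{(\lfloor i(n+1)2^{-s}\rfloor)},\qquad i=0,\dots,2^s,$$
cut the line into $2^s$ intervals, called the *blocks of level $s$*. They form a binary tree. Let $\mathcal Q_{jk}$ be the set of continuous distributions $Q$ such that
$$|Q(I)-2^{-s}|\le\tau2^{-s/2}\quad\text{for every block }I\text{ of every level }s.\tag{2}$$
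The mass of each block is then between $1/2$ and $3/2$ times its nominal value $2^{-s}$.

Let $\mathcal Q$ consist of the models with $Q_k=\bigotimes_jQ_{jk}$ and $Q_{jk}\in\mathcal Q_{jk}$. NSD is a rule $\hat\delta$, possibly randomized, that attains
$$\hat R=\min_\delta\ \sup_{Q\in\mathcal Q}R_Q(\delta).\tag{3}$$

To see that the minimum exists, intersect the $K$ finest partitions of feature $j$ and call the resulting intervals *cells*. Redrawing each coordinate from a fixed continuous law on its cell maps $\mathcal Q$ into itself. It therefore suffices to minimize over randomized rules that depend only on the cells. These form a compact set on which the objective is continuous.

### 2.3. Computation for two classes

Let $K=2$, and let $\mathcal V_{jk}$ be the polytope of vectors of cell masses allowed by (2). Assign scores $\ell_c$ to the cells of feature $j$ by minimizing the convex function
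$$\Psi_j(\ell)=\max_{v\in\mathcal V_{j1}}\sum_cv_ce^{\ell_c/2}+\max_{v\in\mathcal V_{j2}}\sum_cv_ce^{-\ell_c/2}.\tag{4}$$
Each polytope contains a strictly positive vector, so a minimizer $\hat\ell_j$ exists. If the polytopes intersect, then $\Psi_j\ge2=\Psi_j(0)$ and we take $\hat\ell_j=0$. Viewing $\hat\ell_j$ as a step function, set
$$\hat\delta(\mathbf x)=2\quad\Longleftrightarrow\quad\sum_{j=1}^p\hat\ell_j(x_j)>\log(\pi_1/\pi_2).\tag{5}$$

Theorem 1 shows that (5) solves (3). The score $\hat\ell_j$ is the log likelihood ratio left after the two class distributions have been moved as close together as (2) permits. For Gaussian laws with confidence intervals on their means, this operation is soft-thresholding. For contamination neighborhoods, it is Huber's clipping of the likelihood ratio [13]. NSD uses only ranks and has no parameter to cross-validate.

## 3. Theoretical results

We make one standing assumption on the data.

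**(A1)** Within each class, the features are independent and have continuous distribution functions.

Constants $C$ depend only on $K$ unless stated otherwise. Let $\mathcal E$ be the event that $P_{jk}\in\mathcal Q_{jk}$ for all $j$ and $k$. For distributions on the line, define
$$d(P,Q)=\sup_{J\text{ interval}}\big|\sqrt{P(J)}-\sqrt{Q(J)}\big|.$$

**Theorem 1.** *Assume (A1).*

1. *We have $\Pr(\mathcal E)\ge1-1/(Knp)$, and $R(\hat\delta)\le\hat R$ on $\mathcal E$.*
2. *For $K=2$, the rule (5) attains (3). Each $\hat\ell_j$ can be computed exactly in a number of arithmetic operations polynomial in $n$.*
3. *For $K=2$, on $\mathcal E$,*
$$\{j:d(P_{j1},P_{j2})>40\tau\}\subset\{j:\hat\ell_j\ne0\}\subset\{j:P_{j1}\ne P_{j2}\}.$$

Thus $\hat R$ is an upper confidence bound for the risk of NSD. We state the remaining upper bounds for $\hat R$, so they also hold for $R(\hat\delta)$.

Call a nonempty family $\mathcal H$ of measurable rules *monotone-closed* if, whenever $\delta\in\mathcal H$ and $T_1,\dots,T_p:\mathbb R\to\mathbb R$ are nondecreasing, the rule
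$$\mathbf x\mapsto\delta(T_1(x_1),\dots,T_p(x_p))$$
also belongs to $\mathcal H$. Examples are sparse additive rules with monotone scores, all coordinatewise monotone rules, and trees or forests of a given size. Every family generates a monotone-closed one.

The minimax excess risk for fitting $\mathcal H$ is
$$\mathfrak M_n(\mathcal H)=\inf_{\tilde\delta}\ \sup_P\Big\{\mathrm E R(\tilde\delta)-\inf_{\delta\in\mathcal H}R(\delta)\Big\}.$$
Here $P$ ranges over models satisfying (A1) with equal priors. The procedure $\tilde\delta$ may be any method, of any computational cost, that uses the training sample to select a member of $\mathcal H$.

**Theorem 2.** *Assume (A1). On $\mathcal E$, simultaneously for all monotone-closed families $\mathcal H$,*
$$\hat R\le\inf_{\delta\in\mathcal H}R(\delta)+C(L\log n)^2\Big\{\mathfrak M_n(\mathcal H)+\frac1n\Big\}.\tag{6}$$

Any uniform guarantee for a method of fitting such a family therefore transfers to NSD, up to logarithms. For instance, if $K=2$ and $\mathcal H$ has VC dimension $V$, then $\mathfrak M_n(\mathcal H)\le C\sqrt{V/n}$. The additive rule (5) nearly attains this bound without searching over $\mathcal H$.

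The proof is a reduction. A discrepancy that the confidence sets cannot exclude is hidden behind random signs, which a learner cannot recover. The family can exploit the signs, because a nondecreasing map can collapse every interval on which the sign is wrong. A large worst-case risk over $\mathcal Q$ thus produces a hard learning problem for $\mathcal H$.

For concrete families we can improve the logarithms. Select some features and cut their axes into intervals, called pieces, with $N$ pieces in total. A measurable set $A$ is *piecewise monotone* if two conditions hold:

- $1_A$ depends only on the selected features.
- Each piece has a direction in which $1_A$ is nondecreasing on that piece, whatever the other coordinates are.

A rule has *$N$ monotone pieces* if, for one such system of pieces, each region $\{\delta=k\}$ is an intersection of at most $K$ piecewise monotone sets.

**Theorem 3.** *Assume (A1). On $\mathcal E$, the following hold for all $N$ and all rules $\delta$.*

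1. *If $\delta$ is a function of $N$ comparisons between a feature and a threshold, then $\hat R\le R(\delta)+C\sqrt{NL/n}$.*
2. *If $\delta$ has $N$ monotone pieces, then $\hat R\le R(\delta)+C\sqrt{NL\log n/n}$.*

The true model need not be sparse in either theorem.

We next compare NSD with the Bayes rule in the location model of [17].

**(A2)** Given $Y=k$, we have $X_j=\mu_{jk}+\varepsilon_j$, where $\varepsilon_j$ has an unknown density $g_j$. The location $\mu_{jk}$ depends on $k$ for at most $q$ features.

We say that $g$ has finite Fisher information if $\sqrt g$ is absolutely continuous with a square-integrable derivative.

**Theorem 4.** *Assume (A1) and (A2). The following hold on $\mathcal E$.*

1. *Let $\mathcal G$ be a finite set of densities with finite Fisher information, and let each $g_j$ be an arbitrary rescaling of a member of $\mathcal G$. For every $\epsilon>0$,*
$$\hat R\le R^*+\epsilon+C_{\epsilon,\mathcal G,K}\sqrt{qL/n}.$$
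2. *If each $g_j$ is unimodal, then*
$$\hat R\le R^*+C\sqrt q\,\Big(\frac{L\log n}{n}\Big)^{1/3}.$$

Since $q\le p$, the condition $qL/n\to0$ is equivalent to $q\log(ep)/n\to0$. Part 1 therefore gives Bayes consistency under the Gaussian condition, with no minimal signal strength and no knowledge of $\mathcal G$. Part 2 is uniform over all unimodal densities, including asymmetric, discontinuous and unbounded ones with arbitrarily heavy tails.

Our last result applies to all procedures, with no restriction on the form of their output.

**Theorem 5.** *Let $K=2$, $\pi_1=\pi_2$ and $p\ge q\to\infty$. In each case below, there are sets of models satisfying (A1) and (A2) on which $\sup R^*\to0$ but $\inf_{\tilde\delta}\sup\mathrm ER(\tilde\delta)\to1/2$.*

1. *The noise is standard Gaussian, $p/q\to\infty$ and $n=o(q\log(p/q))$.*
2. *The noise densities are unimodal, uniformly bounded and supported in a fixed interval, and $n=o(q^{3/2})$.*

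Part 1 is of a known type [15], and shows that the condition $q\log p/n\to0$ has the right order when $q\le p^{1-c}$. Part 2 shows that the exponent $3/2$ supplied by Theorem 4 is exact. Its hard examples have bounded support, so allowing heavy tails does not change this exponent.

## 4. Application to robust centroid classifiers

If $f$ is convex, then $x\mapsto f(x-a)-f(x-b)$ is monotone. Hence a rule (1) with convex losses on $q$ features has $q$ monotone pieces. On $\mathcal E$, Theorem 3 gives
$$R(\hat\delta)\le\min_{0\le q\le p}\Big\{\inf_{|\mathcal J|=q,\ f_j\text{ convex},\ m,\ b}R(\delta)+C\sqrt{qL\log n/n}\Big\}.\tag{7}$$
The infimum covers every choice of losses, centroids, scales and features. In particular, (7) covers fitted NSC and RNSC rules under any tuning, even tuning by an oracle that knows their true risks.

The same rate holds against the heterogeneous RNSC of [17], against Tukey's biweight loss, and against the Bayes rule for Student $t$ noise. In each case the difference of two coordinate scores has a bounded number of monotone pieces.

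The four noise laws simulated in [17] are normal, $t_3$, contaminated normal and contaminated $t_4$. All have finite Fisher information, as does the Cauchy law. By Theorem 4, NSD is Bayes consistent for each of them when $q\log(ep)/n\to0$.

## 5. Discussion

Independence is also assumed in the Bayes comparison of [17], though not in their other theorems. Some restriction on dependence is necessary for (7). Already with two features, centroid rules with convex losses shatter every finite set of points $(i,-i)$, $i\in\mathbb Z$, so no distribution-free guarantee is possible.

Several questions remain. We give an efficient algorithm only for $K=2$. Theorem 2 compares NSD with procedures whose output lies in $\mathcal H$, and makes no claim about unrestricted procedures. We have not optimized the logarithmic factors or the constant in $\tau$, and we report no numerical study.

## Appendix A: Proofs of the theoretical results

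Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities
$$\mathrm{TV}\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\le\min\Big\{\sum_j\mathrm{TV}(P_j,Q_j),\ \Big(\sum_jH^2(P_j,Q_j)\Big)^{1/2}\Big\}.\tag{8}$$
By (3), every rule $\delta$ satisfies
$$\hat R-R(\delta)\le\max_k\ \sup_{Q\in\mathcal Q}|P_k(\delta=k)-Q_k(\delta=k)|.\tag{9}$$

### A.1. Preliminary lemmas

**Lemma 1.** $\Pr(\mathcal E)\ge1-1/(Knp)$.

*Proof.* Consider a block $I$ of nominal mass $w=2^{-s}$, with $s\ge1$. Its true mass is distributed as the $a$th of $n$ uniform order statistics, where $|a-(n+1)w|\le1$. Put $u_\pm=w\pm\tau\sqrt w$. Then
$$\Pr\{P_{jk}(I)>u_+\}=\Pr\{\mathrm{Bin}(n,u_+)\le a-1\},$$
$$\Pr\{P_{jk}(I)<u_-\}=\Pr\{\mathrm{Bin}(n,u_-)\ge a\}.$$
Each event requires a deviation from the binomial mean of at least $n\tau\sqrt w-1\ge n\tau\sqrt w/2$. Since $\tau\sqrt w\le w/2$, the Chernoff bounds give probability at most $e^{-n\tau^2/12}=e^{-2L}$ for each. Each of the $Kp$ trees has fewer than $2^{S+1}\le n/2$ blocks. A union bound completes the proof. □

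**Lemma 2.** *If $Q,Q'\in\mathcal Q_{jk}$, then $d(Q,Q')\le20\tau$.*

*Proof.* A block of level $S$ has mass at most $12\tau^2$. An interval $J$ is the union of the maximal blocks it contains, at most two per level, and at most two parts of blocks of level $S$. If $J$ contains no block, both of its masses are at most $24\tau^2$, which suffices.

Otherwise let $w\ge4\tau^2$ be the largest nominal mass of a block in $J$. Then $Q(J),Q'(J)\ge w/2$, and
$$|Q(J)-Q'(J)|\le4\tau\sqrt w\sum_{i\ge0}2^{-i/2}+24\tau^2\le26\tau\sqrt w.$$
Divide by $\sqrt{Q(J)}+\sqrt{Q'(J)}\ge\sqrt{2w}$. □

The next lemma is a case of the greedy property of polymatroids [4]. We give a direct proof.

**Lemma 3.** *If $v$ maximizes $\sum_cv_c\phi_c$ over $\mathcal V_{jk}$, then it maximizes the mass of $\{c:\phi_c>t\}$ for every $t$.*

*Proof.* Attach the cells as leaves to the tree of blocks. The polytope is defined by lower and upper bounds on the mass of each node.

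Take $v'\in\mathcal V_{jk}$. On the edge above a node $I$, place a flow of size $|v'(I)-v(I)|$, directed downwards if the difference is positive and upwards otherwise. This flow is conserved except at the leaves, so it decomposes into directed paths between leaves. Thus
$$v'-v=\sum_i\gamma_i(e_{a_i}-e_{b_i}),\qquad\gamma_i>0,$$
and each vector $v+\gamma_i(e_{a_i}-e_{b_i})$ gives every node $I$ a mass between $v(I)$ and $v'(I)$. These vectors are feasible, so optimality gives $\phi_{a_i}\le\phi_{b_i}$. No term in the sum can increase the mass of $\{\phi>t\}$. □

### A.2. Proof of Theorem 1

Part 1 follows from Lemma 1 and (3).

*Optimality of (5).* The condition $0\in\partial\Psi_j(\hat\ell_j)$ provides maximizers $v^1,v^2$ of the two terms in (4) such that
$$v_c^2=e^{\hat\ell_{j,c}}v_c^1\quad\text{for every cell }c.\tag{10}$$
Spread these masses according to a common continuous law on each cell, obtaining $Q^*_{j1}$ and $Q^*_{j2}$. By (10), rule (5) is a Bayes rule for the product model $Q^*$.

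By Lemma 3, the law of $\hat\ell_j(X_j)$ is stochastically largest over $\mathcal Q_{j1}$ at $Q^*_{j1}$, and stochastically smallest over $\mathcal Q_{j2}$ at $Q^*_{j2}$. Independent sums preserve stochastic order. Hence, for every rule $\delta$,
$$\sup_{Q\in\mathcal Q}R_Q(\hat\delta)=R_{Q^*}(\hat\delta)\le R_{Q^*}(\delta)\le\sup_{Q\in\mathcal Q}R_Q(\delta).$$

*Computation.* For a set $B$ of cells, let $u_k(B)=\max_{v\in\mathcal V_{jk}}v(B)$. This is a minimum-cost flow problem on the tree. Lemma 3 with $\phi=1_B+1_{B'}$ shows that $u_k$ is submodular. So is
$$F_r(B)=ru_1(B)+u_2(B^c),\qquad r>0.$$
The same lemma gives
$$\Psi_j(\ell)=\frac12\int_{\mathbb R}e^{-t/2}F_{e^t}(\{\ell>t\})\,dt.\tag{11}$$

Let $B_r$ be the smallest minimizer of $F_r$. For $r<r'$, write $B=B_r$ and $B'=B_{r'}$. Monotonicity of $u_1$ and submodularity give
$$F_{r'}(B\cap B')-F_{r'}(B')\le F_r(B\cap B')-F_r(B')\le F_r(B)-F_r(B\cup B')\le0.$$
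Thus $B_{r'}\subset B_r$. Also, $B_r$ contains all cells for small $r$ and is empty for large $r$. The scores $\ell_c=\sup\{t:c\in B_{e^t}\}$ therefore minimize the integrand of (11) for almost every $t$.

The concave function $r\mapsto\min_BF_r(B)$ has $O(n)$ linear pieces. Its breakpoints can be found with $O(n)$ evaluations by intersecting supporting lines [5]. Each evaluation is a submodular minimization, which takes strongly polynomial time [18]. The scores are the logarithms of these breakpoints.

*Selection.* On $\mathcal E$, if $P_{j1}=P_{j2}$, the polytopes intersect and $\hat\ell_j=0$. Conversely, if $\hat\ell_j=0$, then $Q^*_{j1}=Q^*_{j2}$ by (10), and Lemma 2 gives $d(P_{j1},P_{j2})\le40\tau$. □

### A.3. Proof of Theorem 2

Let $\epsilon=c/L$, where $c>0$ is a sufficiently small constant depending on $K$. We first show that the members of a learnable family are insensitive to small local perturbations.

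**Lemma 4.** *For each $j$, let $\nu_j$ be a continuous distribution, and partition the line into at most $n$ intervals. Suppose that $|f_j|\le\epsilon$ and that, on each interval $I$ of the partition,*
$$\int_If_j\,d\nu_j=0,\qquad\int_If_j^2\,d\nu_j\le\epsilon/n.$$
*Let $\mathcal H$ be monotone-closed, $\delta\in\mathcal H$ and $A=\{\delta=k\}$. Then*
$$\Big|\Big(\bigotimes_j(1+f_j)\nu_j\Big)(A)-\Big(\bigotimes_j(1-f_j)\nu_j\Big)(A)\Big|\le C\log n\,\Big\{\mathfrak M_n(\mathcal H)+\frac1n\Big\}.$$

*Proof.* For an array $a=(a_{jI})$ with $\|a\|_\infty\le2$, define
$$\nu^a=\bigotimes_j\Big(1+\sum_Ia_{jI}1_If_j\Big)\nu_j,\qquad D_a(\delta)=\nu^a(\delta=k)-\nu^{-a}(\delta=k).$$
Put
$$\omega(t)=\sup\{D_a(\delta):\|a\|_\infty\le t,\ \delta\in\mathcal H\}.$$
It suffices to bound $\omega(1)$.

Fix $0<t\le1$ and draw independent uniform signs $\xi_{jI}$. Consider the model with equal priors in which class $k$ has law $\nu^{2t\xi}$ and every other class has law $\nu^{-2t\xi}$. It satisfies (A1), and its risk is
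$$R(\delta)=1-\frac{1+D_{2t\xi}(\delta)}K.\tag{12}$$

*Step 1: the best member of $\mathcal H$.* Fix $\delta\in\mathcal H$ and $\|a\|_\infty\le t$. Construct random maps $T_j$ as follows, independently for each $(j,I)$. If $\xi_{jI}a_{jI}>0$, let $T_j$ be the identity on $I$ with probability $|a_{jI}|/t$. In all remaining cases, let $T_j$ map all of $I$ to one point drawn from $\nu_j(\cdot\mid I)$. On intervals of zero mass, use the identity. Each $T_j$ is nondecreasing, so $\delta\circ T\in\mathcal H$.

An interval of positive mass is left intact with probability $|a_{jI}|/(2t)$, and in that case $\xi_{jI}=\operatorname{sign}(a_{jI})$. Its mass is $\nu_j(I)$ for either sign. Therefore the image of $(1\pm2t\xi_{jI}f_j)\nu_j|_I$ under $T_j$, averaged over $\xi$ and $T$, is
$$\frac{|a_{jI}|}{2t}\big(1\pm2t\operatorname{sign}(a_{jI})f_j\big)\nu_j|_I+\Big(1-\frac{|a_{jI}|}{2t}\Big)\nu_j|_I=(1\pm a_{jI}f_j)\nu_j|_I.$$
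Independence over $j$ and Fubini's theorem give $\mathrm ED_{2t\xi}(\delta\circ T)=D_a(\delta)$. Taking the supremum over $a$ and $\delta$ yields
$$\mathrm E\sup_{\delta\in\mathcal H}D_{2t\xi}(\delta)\ge\omega(t).\tag{13}$$

*Step 2: an arbitrary learner.* The likelihood of the training sample factorizes over $(j,I)$. The signs are therefore independent given the sample, with means $m_{jI}=\tanh(Z_{jI}/2)$, where
$$Z_{jI}=\sum_{i=1}^{Kn}\sigma_i1_I(X_{ij})\,\lambda(2tf_j(X_{ij})),\qquad\lambda(z)=\log\frac{1+z}{1-z}.$$
Here $\sigma_i=1$ for observations from class $k$, and $\sigma_i=-1$ otherwise.

For $|z|\le1/2$, we have $|\lambda(z)|\le3|z|$ and $|(1\pm z)\lambda(z)-2z|\le Cz^2$. Given $\xi$, the summands of $Z_{jI}$ are independent and bounded by $6t\epsilon$. By the two integral conditions, the second moment and the absolute value of the mean of each summand are at most $Ct^2\epsilon/n$. For small $c$, the mean of $Z_{jI}$ is thus at most $t/4$ in absolute value, and Bernstein's inequality gives
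$$\Pr(|Z_{jI}|>t/2)\le2e^{-1/(C\epsilon)}\le2e^{-3L}.$$
There are at most $np$ pairs $(j,I)$, so $\|m\|_\infty\le t/4$ with probability at least $1-1/n$.

The posterior mean of $\nu^{\pm2t\xi}$ is $\nu^{\pm2tm}$. Every learner $\tilde\delta$ with values in $\mathcal H$ therefore satisfies
$$\mathrm ED_{2t\xi}(\tilde\delta)=\mathrm ED_{2tm}(\tilde\delta)\le\omega(t^2/2)+1/n.\tag{14}$$

*Step 3: iteration.* Equations (12)–(14) imply
$$\omega(t)-\omega(t^2/2)\le K\mathfrak M_n(\mathcal H)+1/n.$$
Start from $t_0=1$ and set $t_{i+1}=t_i^2/2$, so that $t_i=2^{1-2^i}$. After at most $C\log(2L)\le C\log n$ steps, we have $t_i\le1/(np)$. At that point $\omega(t_i)\le pt_i\le1/n$ by (8). Summing the inequalities proves the lemma. □

*Proof of Theorem 2.* Work on $\mathcal E$. Fix a class $k$, a model $Q\in\mathcal Q$ and a set $A=\{\delta=k\}$ with $\delta\in\mathcal H$. Write $P_j$ and $Q_j$ for the marginals in class $k$. We join $\bigotimes P_j$ to $\bigotimes Q_j$ by perturbations covered by Lemma 4. That lemma holds for every choice of measures and partitions, so their dependence on the sample is harmless.

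For $0\le s\le S$, define
$$P_j^{(s)}=\sum_{I\text{ of level }s}Q_j(I)P_j(\cdot\mid I),$$
and set $P_j^{(S+1)}=Q_j$. Then $P_j^{(0)}=P_j$. Fix $s\le S$, and put $U_j=P_j^{(s)}$ and $V_j=P_j^{(s+1)}$. For every block $I$ of level $s$,
$$U_j(I)=V_j(I),\qquad\int_I\frac{(dU_j-dV_j)^2}{dU_j+dV_j}\le C_1\tau^2,\tag{15}$$
where $C_1$ is an absolute constant.

Indeed, for $s=S$ the integral is at most $2Q_j(I)\le24\tau^2$. For $s<S$, write $w=2^{-s}$. On each child $I'$ of $I$, the two measures are proportional, with masses $Q_j(I)P_j(I')/P_j(I)$ and $Q_j(I')$. By (2), these differ by at most $C\tau\sqrt w$, and the second is at least $w/4$. This proves (15).

Now put $W_{j,t}=(1-t)U_j+tV_j$. Choose a grid from $1/(np)$ to $1-1/(np)$ whose consecutive points satisfy
$$t'-t\le\epsilon\min(t,1-t').$$
A geometric grid up to $1/2$, followed by its reflection, does this with at most $CL/\epsilon$ points. For consecutive points, set
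$$\nu_j=\frac{W_{j,t}+W_{j,t'}}2,\qquad f_j=\frac{t'-t}2\,\frac{d(V_j-U_j)}{d\nu_j}.$$
Then $W_{j,t}=(1-f_j)\nu_j$ and $W_{j,t'}=(1+f_j)\nu_j$. Moreover,
$$\min(t,1-t')(U_j+V_j)\le\nu_j\le U_j+V_j.$$
Together with (15), this gives, for every block $I$ of level $s$ and for small $c$,
$$|f_j|\le\frac\epsilon2,\qquad\int_If_j\,d\nu_j=0,\qquad\int_If_j^2\,d\nu_j\le\frac{C_1\epsilon^2\tau^2}4=\frac{6C_1c\,\epsilon}n\le\frac\epsilon n.$$

Lemma 4 therefore applies to each grid step. By (8), the two end segments each change the probability of $A$ by at most $1/n$. There are $S+1\le C\log n$ levels and at most $CL^2$ steps per level. Hence
$$|P_k(A)-Q_k(A)|\le C(L\log n)^2\{\mathfrak M_n(\mathcal H)+1/n\},$$
and (9) completes the proof. □

### A.4. Proof of Theorem 3

Put $\eta=20\tau$. In part 1, the thresholds divide the relevant axes into at most $2N$ intervals. By Lemma 2, the squared Hellinger distances between the discretized marginals of $P_k$ and $Q_k$ sum to at most $2N\eta^2$. Apply (8) and (9).

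For part 2, fix the pieces and a class, and write $P=\bigotimes P_j$ for its law. Call a product law $Q$ *close* if
$$\big|\sqrt{Q_j(B)}-\sqrt{P_j(B)}\big|\le\eta$$
whenever $B$ is an initial or final segment of a piece of feature $j$. Lemma 2 shows that every law allowed for this class by $\mathcal Q$ is close.

**Lemma 5.** *If $Q$ is close and $A$ is piecewise monotone, then $|Q(A)-P(A)|\le\beta$, where $\beta=C\eta\sqrt{N\log n}$.*

*Proof.* We construct marginals $P_j^+$ that give each piece the same mass as $Q_j$ and dominate $Q_j$ in the direction of that piece. Consider a piece $J$, with increasing direction by symmetry. Put $b=P_j(J)$ and $b'=Q_j(J)$.

If $b\le\eta^2$, take $P_j^+=Q_j$ on $J$. The piece contributes at most $b+b'\le5\eta^2$ to $H^2(P_j^+,P_j)$.

Otherwise let $u(x)=P_j(J\cap(x,\infty))$. Closeness gives $Q_j(J\cap(x,\infty))\le\psi(u(x))$, where
$$\psi(u)=\min\Big\{(\sqrt u+\eta)^2,\ b'-(\sqrt{b-u}-\eta)_+^2\Big\}.$$
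The function $\psi$ is nondecreasing, $\psi(b)=b'$, and almost everywhere
$$(\psi'(u)-1)^2\le\frac{\eta^2}u+\min\Big\{1,\frac{\eta^2}{b-u}\Big\}.$$
Let $J_0$ be a final segment of $J$ with $P_j(J_0)=\eta^2$. On $J_0$, take
$$P_j^+=Q_j+\eta^{-2}\{\psi(\eta^2)-Q_j(J_0)\}P_j.$$
On $J\setminus J_0$, take $dP_j^+=\psi'(u(x))\,dP_j$. The image of $P_j|_J$ under $u$ is Lebesgue measure on $[0,b]$, so $P_j^+$ has the required mass and dominates $Q_j$. The contribution of $J$ to $H^2(P_j^+,P_j)$ is at most
$$5\eta^2+\int_{\eta^2}^b(\psi'(u)-1)^2\,du\le C\eta^2\log n.$$

Replacing the coordinates one at a time gives $Q(A)\le P^+(A)$, and (8) gives $P^+(A)\le P(A)+\beta$. The complement of $A$ is also piecewise monotone, which gives the other inequality. □

It remains to treat intersections. Given a close law $Q$, let $P'_j$ have the piece masses of $Q_j$ and the conditional laws of $P_j$ within pieces. On a $P_j$-null piece, use $Q_j$. Then $P'$ is close, and on the selected features $\mathrm{TV}(P,P')\le\eta\sqrt N$.

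Couple $\mathbf X'\sim P'$ and $\mathbf X''\sim Q$, independently over coordinates, by using the same piece and the same conditional quantile. For a piecewise monotone set $A$, let $\mathbf X^+$ and $\mathbf X^-$ be their coordinatewise maximum and minimum in the directions of $A$. The probability that $X_j^\pm$ lies in a given initial or final segment equals that of $X'_j$ or $X''_j$. Both vectors therefore have close product laws. By Lemma 5,
$$\Pr\{1_A(\mathbf X')\ne1_A(\mathbf X'')\}\le\Pr(\mathbf X^+\in A)-\Pr(\mathbf X^-\in A)\le2\beta.$$
For an intersection of at most $K$ such sets, the probabilities under $P$ and $Q$ thus differ by at most $2K\beta+\eta\sqrt N$. Apply (9). □

### A.5. Proof of Theorem 4

For densities $a,b$ and a finite partition $\Pi$ into intervals, write $a(J)=\int_Ja$ and define
$$\rho=\int\sqrt{ab},\qquad\bar\rho=\sum_{J\in\Pi}\sqrt{a(J)b(J)}.$$
Then $\rho\le\bar\rho\le1$. Refining $\Pi$ decreases $\bar\rho$, and the infimum of $\bar\rho$ over $\Pi$ is $\rho$.

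**Lemma 6.** *Partition the axis of each important feature, and let $R_\Pi$ be the smallest risk of a rule based on these intervals. Let $\rho_j^{kl}$ and $\bar\rho_j^{kl}$ refer to the pair $P_{jk},P_{jl}$. Then*
$$R_\Pi-R^*\le\sum_{k\ne l}\Big\{2\sum_j(\bar\rho_j^{kl}-\rho_j^{kl})\prod_{i\ne j}\bar\rho_i^{kl}\Big\}^{1/2}.\tag{16}$$

*Proof.* We use the calibration argument for the exponential loss [21]. Let $\delta_\Pi$ be the Bayes rule given the intervals. Fix $k\ne l$, and let $a$ and $b$ be the joint densities of the important features in these classes, multiplied by $\pi_k$ and $\pi_l$.

On a product of intervals $B$ where $\delta_\Pi=k$, we have $b(B)\le a(B)$. If $b(B)>0$, put $z=(b(B)/a(B))^{1/4}\le1$. Then
$$\int_B(\sqrt b-\sqrt a)_+^2\le\int_B(\sqrt b/z-z\sqrt a)^2=2\sqrt{a(B)b(B)}-2\int_B\sqrt{ab}.$$
The resulting bound also holds if $b(B)=0$. Summing over $B$ and applying the Cauchy–Schwarz inequality gives
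$$\int_{\{\delta_\Pi=k\}}(b-a)_+\le\Big\{2\Big(\prod_j\bar\rho_j^{kl}-\prod_j\rho_j^{kl}\Big)\Big\}^{1/2}.$$
The excess risk is at most the sum of the left sides over $k\ne l$. Telescoping the difference of products gives (16). □

**Lemma 7.** *Let $a=g$ and $b=g(\cdot-\Delta)$.*

1. *Suppose $g$ has finite Fisher information, and let $\epsilon>0$. There is $m=m(g,\epsilon)$ such that, for every $\Delta$, some partition into at most $m$ intervals satisfies $\bar\rho-\rho\le\epsilon(1-\bar\rho)$.*
2. *Suppose $g$ is unimodal, and let $0<\theta\le1/2$. For every $\Delta$, some partition into at most $C\theta^{-1}\log(1/\theta)$ intervals satisfies $\bar\rho-\rho\le C\theta^2$.*

*Proof.* Both claims are trivial for $\Delta=0$.

For part 1, let $\mathcal I=\int(g')^2/g>0$. As $\Delta\to0$, differentiation of the translates of $\sqrt g$ in $L^2$ gives $1-\rho=\Delta^2\mathcal I/8+o(\Delta^2)$. For a fixed partition,
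$$1-\bar\rho\ge\frac{\Delta^2\mathcal I_\Pi}8+o(\Delta^2),\qquad\mathcal I_\Pi=\sum_{J:\,g(J)>0}\frac{(\int_Jg')^2}{g(J)}.$$
Here $\mathcal I_\Pi$ is the squared $L^2(g)$ norm of the conditional expectation of $g'/g$ given $\Pi$. We can therefore choose $\Pi$ with $(1+\epsilon)\mathcal I_\Pi>\mathcal I$. This partition works for all small $|\Delta|$.

For large $|\Delta|$, one cut at $\Delta/2$ works, since it gives $\bar\rho\to0$. The remaining shifts form a compact set on which $\rho<1$. Each has a partition satisfying the inequality strictly, and by continuity that partition works in a neighborhood. A finite subcover proves part 1.

For part 2, translate, reflect and rescale so that $0$ is a mode and $\Delta=1$. Choose levels
$$\theta^6=\lambda_0<\dots<\lambda_M=\theta^{-4}$$
that include $\theta^2$, with $\lambda_{i+1}/\lambda_i\le e^\theta$ and $M\le C\theta^{-1}\log(1/\theta)$. The sets $\{a>\lambda_i\}$ and $\{b>\lambda_i\}$ are intervals. Cut at all their endpoints. For every $z>0$, the contribution $\Gamma(J)$ of a resulting interval to $\bar\rho-\rho$ satisfies
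$$\Gamma(J)\le\min\Big\{\sqrt{a(J)b(J)},\ \frac12\int_J(z\sqrt a-\sqrt b/z)^2\Big\}.\tag{17}$$
Up to null sets, each interval is of at least one of four types.

(i) *One density exceeds $\theta^{-4}$.* Unimodality gives $|x|g(x)\le1$. Thus $\{a>\theta^{-4}\}\subset[-\theta^4,\theta^4]$, where $b\le2$. By (17) and Cauchy–Schwarz, these intervals contribute at most $2\theta^2$ in total. The same holds with $a$ and $b$ exchanged.

(ii) *Both densities are at most $\theta^2$.* The function $g\wedge\theta^2$ has total variation at most $2\theta^2$. Taking $z=1$, the total contribution is at most
$$\frac12\int|a\wedge\theta^2-b\wedge\theta^2|\le\theta^2.$$

(iii) *One density is at most $\theta^6$ and the other exceeds $\theta^2$.* Then $\Gamma(J)\le\theta^2\{a(J)+b(J)\}$.

(iv) *Both densities lie in $(\theta^6,\theta^{-4}]$.* Then $\log(b/a)$ varies by at most $2\theta$ on $J$. Taking $z^4$ to be a value of $b/a$ on $J$ gives $\Gamma(J)\le(\cosh\theta-1)\int_J\sqrt{ab}$.

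Summing the four contributions proves part 2. □

*Proof of Theorem 4.* For each important feature, take the common refinement of the partitions from Lemma 7 over all pairs of classes. Refinement preserves both conclusions of the lemma, and rescaling $g$ does not change the number of intervals.

In part 1, use
$$\sum_j(1-\bar\rho_j)\prod_{i\ne j}\bar\rho_i\le1.$$
This holds because the left side is the probability of exactly one success in independent trials. Lemma 6 gives $R_\Pi-R^*\le C\sqrt\epsilon$, with at most $C_{\epsilon,\mathcal G,K}\,q$ thresholds. Apply part 1 of Theorem 3 and rename $\epsilon$.

In part 2, the same argument gives
$$\hat R-R^*\le C\theta\sqrt q+C\sqrt{\frac{qL\log(1/\theta)}{n\theta}}.$$
Take $\theta=(L\log n/n)^{1/3}$. If this exceeds $1/2$ and $q\ge1$, the claimed bound is trivial. If $q=0$, use Theorem 3 with $N=0$. □

### A.6. Proof of Theorem 5

Put independent priors on the features, and let $\bar P_{jk}$ be the posterior mean of $P_{jk}$. Given the sample, the posterior expected risk of a rule is its risk under the products of these means. By (8), every procedure has average risk at least
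$$\frac12-\frac12\Big\{\sum_j\mathrm EH^2(\bar P_{j1},\bar P_{j2})\Big\}^{1/2}.\tag{18}$$
In both constructions, $A\to\infty$ sufficiently slowly.

*Part 1.* Let $P_{j1}=N(0,1)$ and $P_{j2}=N(\xi_j\Delta,1)$, where $\Delta^2=A/q\le1$ and $\xi_j$ is Bernoulli with mean $\gamma=q/(2p)$. Let $\Lambda_j$ be the likelihood ratio for $\xi_j=1$ against $\xi_j=0$. The posterior probability of $\xi_j=1$ is $w_j=\gamma\Lambda_j/(1-\gamma+\gamma\Lambda_j)$, so
$$\mathrm Ew_j^2\le2\gamma^2\,\mathrm E(\Lambda_j^2\mid\xi_j=0)=2\gamma^2e^{n\Delta^2}.$$
Bounding $H^2$ by the $\chi^2$ divergence gives
$$H^2(\bar P_{j1},\bar P_{j2})\le w_j^2(e^{\Delta^2}-1)\le2w_j^2\Delta^2.$$
The sum in (18) is thus at most $A(q/p)e^{nA/q}$, which tends to zero.

With prior probability tending to one, $q/4\le\sum_j\xi_j\le q$. On this event $R^*\le\Phi(-\sqrt A/4)\to0$. Restricting to these models proves part 1.

*Part 2.* Fix a compactly supported unimodal density $g_0$ with mode $0$, such that $\sqrt{g_0}$ is Lipschitz and $g_0(x)=(2-x)/4$ on $[0,1]$. Put
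$$m=\big\lceil\sqrt{q/A}\,\big\rceil,\qquad\Delta=A^{-3/4}/m.$$
Let $U_0,\dots,U_{m-1}$ be independent and uniform on $[0,1]$. Keep $g_0$ outside $[0,1]$. For $0\le i<m$ and $0\le z<1$, define
$$g_U\Big(\frac{i+z}m\Big)=g_0\Big(\frac im\Big)-\frac{1\{z\ge U_i\}+1\{z\ge1-U_i\}}{8m}.$$
This preserves the mass of every interval $[i/m,(i+1)/m)$. Hence $g_U$ is a unimodal density, with $\mathrm Eg_U=g_0$ and $|g_U-g_0|\le1/(4m)$.

Give each of $q$ features an independent copy of $U$ and the class densities $g_U$ and $g_U(\cdot-\Delta)$. Give the other features density $g_0$ in both classes.

On $[\Delta,1]$, the difference $g_U(x-\Delta)-g_U(x)$ is a nonnegative integer multiple of $1/(8m)$. For $m\ge4$, its integral is
$$\int_0^\Delta g_U-\int_{1-\Delta}^1g_U\ge\Delta/8.$$
Both densities are at most $1/2$, so their squared Hellinger distance is at least $\Delta/(128m)$. Since $q\Delta/m\asymp A^{1/4}$, we obtain, uniformly over these models,
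$$R^*\le\tfrac12\exp\{-q\Delta/(256m)\}\to0.$$

After removing the known shift, the data for one feature are $2n$ draws from $g_U$. Condition on all coordinates of $U$ except $U_i$, and compare with the density that equals $g_0$ on the $i$th interval. The mutual information between $U_i$ and the data is at most
$$2n\sup_U\int_{i/m}^{(i+1)/m}\frac{(g_U-g_0)^2}{g_0}\le\frac n{2m^3}.$$

Let $V_i$ be the total variation distance between the posterior and prior laws of $U_i$. Pinsker's inequality gives $\mathrm EV_i^2\le n/(4m^3)$. On the $i$th interval, the posterior mean density $\bar g$ satisfies $|\bar g-g_0|\le V_i/(4m)$. Thus $\mathrm EH^2(\bar g,g_0)\le Cn/m^5$.

Since $H(g_0,g_0(\cdot-\Delta))\le C\Delta$, the triangle inequality bounds the sum in (18) by
$$Cq\Big(\Delta^2+\frac n{m^5}\Big)\le C\Big(A^{-1/2}+A^{5/2}\frac n{q^{3/2}}\Big)\to0.$$
This proves part 2. □
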